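\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Information Needed to Fit Halfspaces}
\author{Claude}
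\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best empirical risk minimizer for thresholds over a domain of size $N$ reveals $\Theta(\log\log N)$ bits about its sample. We determine how far this extends to higher dimensions. For intersections of $r\ge2$ halfspaces over the grid $\{-N,\dots,N\}^d$, the best empirical risk minimizer reveals
\[
\Theta\bigl(rd^2\log\min\{m,N\}+rd\log\log N\bigr)
\]
bits about $m$ examples, up to an additive $O(rd^4)$, provided that $d\ge13$ and $m,N\ge\operatorname{poly}(rd)$. The first term is quadratic in the dimension, and it is forced by one fixed, nearly realizable distribution. The matching upper bound comes from redrawing the weights at random, and applies to every threshold network.

For a single halfspace and realizable distributions, the answer is $\Theta(\log\min\{m,N\}+\log\log N)$ in every fixed dimension $d\ge4$. We also show that the $O(d\log m)$ bound of Bassily, Moran, Nachum, Shafer and Yehudayoff for learners that know the marginal distribution is optimal, even for halfspaces and even if improper learners are allowed.
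\end{abstract}

\section{Introduction}

An algorithm $\cA$ that is trained on a random sample $S$ of size $m$ discloses
\[
I(S;\cA(S))
\]
bits about that sample. \citet{BMNSY} treated this quantity as a resource, and asked how much of it an empirical risk minimizer (ERM) has to spend. For thresholds over a domain of size $N$, they showed that a uniformly random consistent threshold costs $\log\log N+O(1)$ bits, whatever the sample size. Their lower bound, as sharpened by \citet{NSY}, matches this up to a constant factor. They also showed that a learner that knows the distribution of the unlabeled points can fit realizable samples from any class of VC dimension $d$ with $O(d\log m)$ bits.

Thresholds are the halfspaces of a line, and this paper asks what remains of the picture in dimension $d$. The doubly logarithmic dependence on the domain survives. The independence of the sample size does not. Once two halfspaces are involved, every ERM can be forced to expose about $d$ training examples with about $d\log m$ bits each, and we show that this is the worst that can happen.

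\subsection{Results}

Let $\cH_r$ be the class of intersections of $r$ halfspaces over $\{-N,\dots,N\}^d$. Definitions appear in Section~\ref{sec:prel}, and the main theorems are stated in Section~\ref{sec:main}.

\paragraph{A quadratic lower bound.}
For $r\ge2$ we construct a distribution on which every ERM for $\cH_r$ reveals
\[
\Omega\bigl(rd^2\log\min\{m,N\}\bigr)
\]
bits (Theorem~\ref{thm:quadratic}). The distribution does not depend on the learner, so knowing it is of no help. It is not realizable, but the best hypothesis has error at most $m^{-0.7}$. The class $\cH_2$ has VC dimension $O(d)$, so this small amount of noise multiplies the distribution-dependent cost of $O(d\log m)$ bits by a factor of order $d$. When $m\ge N$, the learner reveals a constant fraction of the $\log|\cH_r|$ bits needed to write its hypothesis down.

\paragraph{A matching upper bound.}
Take any learner, and replace each of its halfspaces by a uniformly random weight vector that labels the sample in the same way. We prove that each halfspace then reveals at most
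\[
(d+1)\log\log N+O(d^2\log m+d^4)
\]
bits, for every distribution (Theorem~\ref{thm:upper}). For fixed $d$ and $m$, this is exponentially smaller than the counting bound $O(d^2\log N)$. The coefficient of $\log\log N$ is optimal up to a constant factor (Theorem~\ref{thm:loglog}). The $\log\log N$ term is thus linear in the dimension, while the $\log m$ term is quadratic.

\paragraph{The distribution-dependent bound is sharp.}
For halfspaces in dimension $d\ge4$ there is a marginal distribution under which every consistent learner, proper or not, reveals $\Omega(d\log\min\{m/d,N\})-O(d)$ bits for some target (Theorem~\ref{thm:known}). So the factor $\log m$ cannot be removed from the bound of Bassily et al., and their threshold theorem has no analogue in dimension four that is uniform in $m$.

\paragraph{What is left open.}
For a single halfspace, and for realizable distributions, we only place the coefficient of $\log m$ between $d$ and $d^2$. We do not know whether a $\log m$ term is needed in dimensions two and three. We can remove the additive $d^4$ when $N\le2^m$, but not in general.

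\subsection{Related Work}

\paragraph{Information complexity of ERMs.}
The closest works are \citet{BMNSY} and \citet{NSY}. The latter proves a direct sum theorem, and derives an $\Omega(d\log\log(N/d))$ lower bound for products of $d$ classes of thresholds. Our Theorem~\ref{thm:loglog} is essentially that bound carried over to halfspaces, and we give a short direct proof. \citet{NY} obtain $O(d\log m)$ bits on average over the target without knowing the marginal, and ask about the non-realizable case. For ERMs of halfspaces in dimension two or more, we are not aware of an earlier upper bound that is $o(\log N)$, or of a lower bound beyond those inherited from thresholds.

\paragraph{Learners that may err on the sample.}
\citet{LM} show that no learner of thresholds has an information bound independent of $N$. \citet{PNG} show that finite Littlestone dimension implies finite information. Differentially private learners for halfspaces can have a very mild dependence on $N$ \citep{KMST}, but they do not minimize the empirical error. Like those of Bassily et al., our lower bounds concern exact fitting.

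\paragraph{Conditional information and memorization.}
After conditioning on a supersample, every class of VC dimension $d$ has an ERM that reveals $O(d\log m)$ bits \citep{SZ}; see \citet{HW} for recent progress on the logarithm. For $\cH_2$, our lower bound shows that the unconditional quantity is larger by a factor of order $d$, already when $N=m$. \citet{BBFST} and \citet{ADHLR} prove that accurate learners must memorize examples in certain high-dimensional prediction and convex optimization problems.

\paragraph{Tools.}
The upper bound uses the quantitative Helly theorem of \citet{Nas}, the analytic center of a polytope, and Han's inequality. Bounding information by leaving out one example at a time appears in \citet{RRTWX} and \citet{FS}. Lemma~\ref{lem:select} is an entropic relative of selection theorems for simplices bounded by hyperplanes \citep{BP}. The random prefixes in the proof of Theorem~\ref{thm:loglog} follow an idea of \citet{BNSV}.

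\section{Preliminaries}\label{sec:prel}

\subsection{Learning}

The domain is $\cX=\{-N,\dots,N\}^d$. A \emph{halfspace} is a function
\[
h_w(x)=1[\ip{w}{\bar x}\ge0],\qquad \bar x=(x,1),\quad w\in\R^{d+1}.
\]
The class $\cH_r$ consists of the conjunctions of $r$ halfspaces. We identify a member of $\cH_r$ with a convex set that defines it.

A sample $S=(S_1,\dots,S_m)$ is drawn i.i.d.\ from a distribution $\cD$ over $\cX\times\{0,1\}$, and $\err(h)$ is the probability that $h$ mislabels an example from $\cD$. The distribution is \emph{realizable} if some member of the class has error zero. Learners may be randomized. A learner is \emph{consistent} if it makes no mistakes on samples that some member of the class labels correctly. It is an \emph{ERM} if on every sample it returns a member of the class with the fewest mistakes.

\subsection{Information Theory}

Logarithms are in base two, and asymptotic notation hides only absolute constants. We write $H$ for entropy and $\Ent$ for differential entropy. A tuple $B$ with its $i$-th entry removed is denoted $B_{-i}$. Besides the chain rule and data processing, we use the following standard facts \citep{CT,BLM}.
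\begin{enumerate}
\item[(F1)] If $S_1,\dots,S_m$ are independent, then $I(S;Y)\ge\sum_iI(S_i;Y)$.
\item[(F2)] For every positive function $f$, we have $\KL(p\|q)\ge\E_p\log f-\log\E_qf$.
\item[(F3)] (Han's inequality.) For distributions $p$ on $\Omega^k$ and $\nu$ on $\Omega$, we have $\sum_i\KL(p_{-i}\|\nu^{k-1})\le(k-1)\KL(p\|\nu^k)$.
\item[(F4)] If $\ell$ is a random positive integer, then $H(\ell)\le\log(e\,\E\ell)$.
\end{enumerate}

\subsection{Convex Geometry}

We use one result from convexity without proof.

\begin{theorem}[\citealp{Nas}]\label{thm:helly}
If a finite family of convex sets in $\R^n$ has an intersection of volume $V>0$, then some at most $2n$ of them have an intersection of volume $O(e^nn^{2n}V)$.
\end{theorem}

\section{The Information Complexity of Halfspaces}\label{sec:main}

\begin{definition}
For a class $\cH$, let
\[
\IC(\cH,m)=\inf_{\cA}\sup_{\cD}I(S;\cA(S)),
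\]
where $\cA$ ranges over the ERMs for $\cH$ and $S\sim\cD^m$. Let $\IC_{\rm re}(\cH,m)$ be the same quantity with $\cD$ restricted to realizable distributions.
\end{definition}

Below, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $r\ge2$, $d\ge13$ and $m,N\ge(rd)^C$, and put $\Phi=rd^2\log\min\{m,N\}+rd\log\log N$. Then
\[
\Omega(\Phi)\le\IC(\cH_r,m)\le O(\Phi+rd^4).
\]
If $N\le2^m$, then $\IC(\cH_r,m)=\Theta(\Phi)$.
\end{theorem}

\begin{theorem}\label{thm:single}
Let $d\ge4$ and $m,N\ge d^C$. Then both $\IC_{\rm re}(\cH_1,m)$ and $\IC(\cH_1,m)$ lie between
\[
\Omega\bigl(d\log\min\{m,N\}+d\log\log N\bigr)
\quad\text{and}\quad
O\bigl(d^2\log\min\{m,N\}+d\log\log N+d^4\bigr).
\]
\end{theorem}

The lower bound in Theorem~\ref{thm:main} combines Theorems~\ref{thm:quadratic} and~\ref{thm:loglog}. The one in Theorem~\ref{thm:single} combines Theorems~\ref{thm:loglog} and~\ref{thm:known}. The upper bounds follow from Corollary~\ref{cor:network}, using part (a) of Theorem~\ref{thm:upper} when $N\le m$, part (b) when $m<N\le2^m$, and part (c) otherwise.

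\section{Lower Bounds on Information}\label{sec:lower}

Our main lower bound is the following.

\begin{theorem}\label{thm:quadratic}
Let $r\ge2$, $d\ge13$ and $m,N\ge(rd)^C$. There is a distribution $\cD$, on which some member of $\cH_r$ has error at most $m^{-0.7}$, such that every ERM $\cA$ for $\cH_r$ satisfies
\[
I(S;\cA(S))=\Omega\bigl(rd^2\log\min\{m,N\}\bigr).
\]
\end{theorem}

The proof uses only that the output of $\cA$ is convex and fits the sample as well as the best member of $\cH_r$. Extra halfspaces therefore do not help a learner that has to compete with $\cH_r$.

\subsection{Warm Up}

We first describe the idea informally, for $r=2$ and a very large grid. Take $k$ vertical lines in $\R^k$, passing through horizontal vectors that sum to zero. Each line receives about $b$ positive examples, at random heights from a range of length $b^k$. All other examples are so frequent that an ERM must label them correctly. Some are negative points spread along the lines, which stop a convex set from collecting two positive examples on one line. The rest are a positive point at the origin and two negative points just above and below it.

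A convex set that collects a positive example from every line contains their centroid, which lies on the vertical axis. The $k$ heights must therefore have a sum close to zero. There are $b^k$ ways to pick them, so a choice with sum zero is likely to exist. The hyperplane through such a choice is an intersection of two halfspaces. Hence an ERM has to solve a random subset-sum problem, and its output displays the solution: $k$ heights of $k\log b$ bits each.

The full proof writes the heights in base $b$, so that a small grid suffices, and uses $\lfloor r/2\rfloor$ copies of the construction.

\subsection{A Framework for the Lower Bounds}

All three of our lower bounds use the output to point at a set of small probability that contains training examples.

\begin{lemma}\label{lem:point}
Let $S\sim\cD^m$, let $h$ be the output of a learner, and let $\Lambda(h)$ be a set of examples determined by $h$ and $\cD$. Put
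\[
z=\E\,\bigl|\{i:S_i\in\Lambda(h)\}\bigr|,\qquad \mu=m\,\E\,\cD(\Lambda(h)).
\]
Then $I(S;h)\ge z\log t-2t\mu$ for every $t\ge1$. If $z=0$, then $I(S;h)\ge\mu$.
\end{lemma}

\begin{proof}
Let $t>0$. Apply (F2) to the joint law of $(S_i,h)$ and the product of its marginals, with $f=t$ when $S_i\in\Lambda(h)$ and $f=1$ otherwise. This gives
\[
I(S_i;h)\ge\Pr[S_i\in\Lambda(h)]\log t-\log\bigl(1+(t-1)\mu/m\bigr).
\]
Summing with (F1) yields $I(S;h)\ge z\log t-(t-1)\mu\log e$. The first assertion follows at once, and the second by letting $t\to0$.
\end{proof}

These bounds are linear in $z$ and $\mu$, so they can be averaged over a random choice of $\cD$.

\subsection{Proof of Theorem~\ref{thm:quadratic}}

Let $k=2\lfloor(d-1)/4\rfloor\ge6$ and $s=\lfloor r/2\rfloor$. Let $b$ be the largest even integer with $b^{10}\le\min\{m,N\}$. As $C$ is large, $b\ge100rk^2$.

Put $G=b^k$, and let $\Gamma$ be the set of the $G$ odd integers in $(-G,G)$. Call the multiples of $2b^{k-5}$ in $(-G,G)$ \emph{fences}. They divide $\Gamma$ into $b^5$ \emph{gaps} of equal size.

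\subsubsection*{The Gadget}

The gadget lives in $\R^{k-1}\times\R^k$. In the first factor, let $v_0=0$, let $v_j=e_j$ for $1\le j<k$, and let $v_k=-(e_1+\dots+e_{k-1})$. On the second factor, define
\[
\phi(y)=\sum_{t=1}^kb^{t-1}y_t .
\]
The vectors $\kappa_t=be_t-e_{t+1}$, for $1\le t<k$, form a basis of $\ker\phi$. For an integer $g$ with $|g|<G$, let $\bar g\in\Z^k$ be its signed base-$b$ expansion, so that $\phi(\bar g)=g$ and $\|\bar g\|_\infty<b$. Write $p(j,g)=(v_j,\bar g)$. The gadget consists of the following examples.
\begin{itemize}
\item \emph{Heavy positive:} the points $\pm b\,(0,\kappa_t)$.
\item \emph{Heavy negative:} the points $p(0,\pm1)$, and the points $p(j,g)$ with $j\in[k]$ and $g$ a fence.
\item \emph{Light positive:} the points $b\,p(j,g)$ with $j\in[k]$ and $g\in\Gamma$. We call $j$ the \emph{type} and $g$ the \emph{height}.
\end{itemize}
All coordinates are integers of absolute value at most $b^2$.

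\begin{claim}\label{clm:convex}
Let $Q$ be a convex set that labels all heavy examples correctly.
\begin{enumerate}
\item[(a)] Light points of the same type in $Q$ have heights in the same gap.
\item[(b)] If $Q$ contains light points of all $k$ types, then it contains exactly one of each type.
\end{enumerate}
\end{claim}

\begin{proof}
Suppose that $Q$ contains light points $b\,p(j_i,g_i)$, and that
\[
\sum_i\alpha_i\,(v_{j_i},g_i)=(v_j,g),\qquad \alpha_i\ge0,\qquad\sum_i\alpha_i\le k,
\]
for an integer $g$ with $|g|<G$. We show that $p(j,g)\in Q$.

We have $p(j,g)-\sum_i\alpha_ip(j_i,g_i)=(0,y)$, where $\phi(y)=0$ and $\|y\|_\infty\le(k+1)b$. Write $y=\sum_tc_t\kappa_t$. Then $y_t=bc_t-c_{t-1}$ for $t<k$, with $c_0=0$. By induction, $|c_t|\le\|y\|_\infty/(b-1)\le2(k+1)$. So $p(j,g)$ is a non-negative combination of the given light points and the heavy positive points, with total weight at most $(k+2k^2)/b\le1$. The origin is a midpoint of heavy positive points, so it lies in $Q$ and can take the remaining weight. Hence $p(j,g)\in Q$.

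For (a), a fence between two heights is a convex combination of them, so $Q$ would contain a heavy negative point.

For (b), take a light point of each type in $Q$, with heights $g_1,\dots,g_k$. If their sum is not zero, the choice $\alpha_i=1/|g_1+\dots+g_k|$ puts $p(0,1)$ or $p(0,-1)$ in $Q$. So every such choice has sum zero. A second point of some type would give two choices with different sums.
\end{proof}

\begin{claim}\label{clm:plane}
If $g_1,\dots,g_k\in\Gamma$ sum to zero, then there is a linear function $\psi$ such that the set $\{\psi=0\}$ labels all heavy examples correctly and contains the points $b\,p(j,g_j)$ for all $j\in[k]$.
\end{claim}

\begin{proof}
Let $\psi(v,y)=\phi(y)-\ip{(g_1,\dots,g_{k-1})}{v}$. It vanishes on $(0,\kappa_t)$, and $\psi(p(0,\pm1))=\pm1$. Since the heights sum to zero, $\psi(p(j,g))=g-g_j$ for every $j\in[k]$. Fences are even and the $g_j$ are odd, so $\psi$ is non-zero on all heavy negative points.
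\end{proof}

\subsubsection*{The Distribution}

For each $u\in[s]$, place a copy of the gadget in $\cX$ by prefixing its points with the coordinates $(u,u^2)$ and padding with zeros. This needs $2k+1\le d$ coordinates. The affine function
\begin{equation}\label{eq:parabola}
\pi_u(x)=x_2-2ux_1+u^2
\end{equation}
is zero on copy $u$ and at least one on the other copies. Given a linear function $\psi_u$ of the gadget coordinates, take $M$ large. The two halfspaces $M\pi_u\pm\psi_u\ge0$ then contain all the other copies, and they cut copy $u$ down to $\{\psi_u=0\}$. So one member of $\cH_r$ can apply Claim~\ref{clm:plane} separately in all copies.

A \emph{group} is the set of $G$ light examples of one type in one copy. There are $sk$ groups, and at most $2skb^5\le b^6$ heavy examples. Let $\cD$ give each group mass $b^2/m$, spread uniformly. Spread the remaining mass, which is at least $1/2$, uniformly over the heavy examples. Claim~\ref{clm:plane} with heights $1,-1,1,-1,\dots$ gives a member of $\cH_r$ with error at most $skb^2/m\le m^{-0.7}$.

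\begin{claim}\label{clm:good}
With probability at least $1/2$, the sample has all of the following properties.
\begin{enumerate}
\item[(i)] Each group receives between $b^2/2$ and $2b^2$ sample points.
\item[(ii)] Each heavy example appears at least $b^3$ times.
\item[(iii)] No two sample points in the same group have heights in the same gap.
\item[(iv)] Each copy contains $k$ sample points, one of each type, whose heights sum to zero.
\end{enumerate}
\end{claim}

\begin{proof}
Each heavy example appears at least $b^4/2$ times in expectation. By Chernoff's bound, (i) or (ii) fails with probability at most $2be^{-b^2/8}+b^6e^{-b^4/16}<1/100$. The expected number of pairs violating (iii) is at most $sk\binom m2(b^2/m)^2b^{-5}<1/100$.

For (iv), condition on the group of each sample point, and assume (i). The heights are then independent and uniform in $\Gamma$. In a given copy, form $b/2$ disjoint batches, each with $b$ points of every type. Let $Z$ count the zero-sum choices within one batch.

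A sum of $k/2$ heights is symmetric about zero and takes at most $kG/2$ values. By Cauchy--Schwarz, a sum of $k$ heights is zero with probability at least $2/(kG)$. As there are $b^k=G$ choices, $\E Z\ge2/k$. Of two distinct choices, the second has a point that the first lacks. Given all other heights, the second has sum zero with probability at most $1/G$. Therefore $\E Z^2\le(1+b^k/G)\E Z=2\,\E Z$, and
\[
\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac1k .
\]
The batches are independent, so some copy fails with probability at most $se^{-b/(2k)}<1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Consider a sample as in Claim~\ref{clm:good}, and let $\ell$ be its number of light points. By (i), $\ell\le2skb^2<b^3$. By (iv) and Claim~\ref{clm:plane}, some member of $\cH_r$ makes at most $\ell-sk$ mistakes. The same must hold for $h=\cA(S)$.

By (ii), $h$ labels every heavy example correctly. It therefore contains at least $sk$ light sample points. By (iii) and Claim~\ref{clm:convex}(a), it contains at most one of them in each group, and hence exactly one. By Claim~\ref{clm:convex}(b), it contains no other light example.

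Let $\Lambda(h)$ be the set of light examples in $h$ if there are exactly $sk$ of them, and the empty set otherwise. In Lemma~\ref{lem:point} we then have $z\ge sk/2$ and $\mu\le sk\,b^{2-k}$. The choice $t=b^{k-2}$ gives
\[
I(S;h)\ge\frac{sk(k-2)}2\log b-2sk=\Omega\bigl(rd^2\log\min\{m,N\}\bigr).\qedhere
\]
\end{proof}

\subsection{The Dependence on the Domain}

The second term of $\Phi$ is needed even for realizable distributions.

\begin{theorem}\label{thm:loglog}
Let $r\ge1$, $d\ge4$, $N\ge\max\{4,r^2\}$ and $m\ge2rd$. For every ERM $\cA$ for $\cH_r$ there is a realizable distribution with
\[
I(S;\cA(S))\ge\Omega(rd\log\log N)-O(rd).
\]
\end{theorem}

\begin{proof}
Let $s=\lfloor\log N\rfloor$, and identify the integers $0\le x<2^s$ with strings of $s$ bits, most significant first. For $x\ne y$, let $\delta(x,y)$ be the first position in which they differ. Consider the $k=r(d-2)$ lines
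\[
\{(u,u^2,v,x):0\le x<2^s\},\qquad u\in[r],\quad v\in\{0,e_1,\dots,e_{d-3}\}\subset\Z^{d-3}.
\]
The vectors $v$ are affinely independent, so one halfspace induces any prescribed thresholds on the lines with a given $u$. After adding a large multiple of \eqref{eq:parabola}, it contains all other lines. Thus $\cH_r$ induces every $k$-tuple of thresholds.

For each line, draw an independent uniform string $\theta$, and label $x$ by $1[x>\theta]$. The line gets mass $1/m$. Within the line, a point $x\neq\theta$ has probability $2^{\delta(x,\theta)-s}/s$, which makes $\delta(x,\theta)$ uniform in $[s]$. The remaining mass goes to the negative example obtained by extending the first line to $x=-1$.

On each line, let $y$ be the least point that $h$ labels $1$. If $y$ exists and differs from $\theta$, put into $\Lambda(h)$ the examples $x$ on that line with $\delta(x,\theta)=\delta(y,\theta)$. Then $\mu\le k/s$.

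Fix a line. With probability at least $1/(4e)$ it receives exactly two sample points, $x$ and $x'$. Condition on this, on their positions in the sample, on the rest of the sample and the other thresholds, and on the learner's coins. Whenever $x<\theta<x'$, the input is determined by $(x,x')$, and so is $y$. Consistency and convexity give $x<y\le x'$.

Fix $x<x'$ with $\delta(x,x')=\ell$. Suppose first that $y$ agrees with $x$ in position $\ell$. Take a position $\ell'>\ell$ in which $x'$ has a one. Each of the $2^{s-\ell'}$ strings $\theta$ with $\delta(x',\theta)=\ell'$ satisfies $x<\theta<x'$ and $\delta(y,\theta)=\ell=\delta(x,\theta)$, so it puts $x$ in $\Lambda(h)$. The total probability of these triples $(\theta,x,x')$ is
\[
2^{s-\ell'}\cdot2^{-s}\cdot\frac{2^{\ell-s}}s\cdot\frac{2^{\ell'-s}}s=\frac{2^{\ell-2s}}{s^2}.
\]
If instead $y$ agrees with $x'$ in position $\ell$, each later zero of $x$ contributes the same amount to the event $x'\in\Lambda(h)$.

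There are $2^{2s-\ell-1}$ pairs $x<x'$ with $\delta(x,x')=\ell$. For at least a quarter of them, after position $\ell$ the string $x'$ has at least $(s-\ell)/2$ ones and $x$ has at least $(s-\ell)/2$ zeros. So $\Lambda(h)$ contains $x$ or $x'$ with conditional probability at least
\[
\sum_{\ell=1}^s\frac{s-\ell}{16s^2}\ge\frac1{64}.
\]
On average over the thresholds, $z\ge k/(256e)$. Lemma~\ref{lem:point} with $t=s$ shows that the average information is at least $\frac{k}{256e}\log s-2k$.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

In this section $n=d+1$ and $m,N\ge2$. The generic learner of Bassily et al.\ returns a random consistent hypothesis. We use a version that works with weight vectors and can follow any other learner.

\begin{definition}[Redrawing a halfspace]
Let $h$ be a halfspace, and let $x_1,\dots,x_m$ be the points of $S$. Put $\sigma_i=1$ if $h(x_i)=1$, and $\sigma_i=-1$ otherwise. The \emph{cell} of $h$ is
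\[
P=\{w\in[-1,1]^n:\sigma_i\ip{w}{\bar x_i}\ge0\text{ for all }i\}.
\]
To \emph{redraw} $h$ is to replace it by $h_W$, where $W$ is uniform in $P$.
\end{definition}

The cell has non-empty interior, since slightly increasing the constant term of $h$ makes all the inequalities strict. Almost surely, $h_W$ and $h$ agree on the sample.

\begin{theorem}\label{thm:upper}
Let $S\sim\cD^m$ for an arbitrary $\cD$, and let $h$ be a halfspace that depends on $S$ in an arbitrary, possibly random, way. Then $I(P;W)$ is at most each of
\begin{enumerate}
\item[(a)] $O(d^2\log(dN))$,
\item[(b)] $O(d^2\log(dm\log N))$,
\item[(c)] $(d+1)\log\log N+O(d^2\log m+d^4)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:network}
For every $F:\{0,1\}^r\to\{0,1\}$, the class of functions $F(h_1,\dots,h_r)$, where the $h_j$ are halfspaces, has an ERM that reveals at most $r$ times each of these bounds on every distribution.
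\end{corollary}

\begin{proof}
Run any ERM and redraw its halfspaces independently. The predictions on the sample do not change. Each $W_j$ is obtained from its own cell $P_j$ using fresh randomness, so
\[
I(S;W_1,\dots,W_r)\le I(P_1,\dots,P_r;W_1,\dots,W_r)\le\sum_jI(P_j;W_j).\qedhere
\]
\end{proof}

The plan is to enclose $P$ in a box that is not much larger and has a short description. The side lengths of a box matter only up to a factor of two, so each costs about $\log\log N$ bits. The difficulty lies in its position and directions, which may have to be known to full precision. We show that the independence of the examples makes them cheap.

\subsection{A Method for Bounding the Information}

\begin{lemma}\label{lem:cover}
Let $R\supseteq P$ be a random polytope and let $T$ be a random variable, both taking finitely many values. Assume that $W$ is uniform in $P$ conditionally on $(P,R,T)$. Then
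\[
I(P;W\mid T)\le H(R\mid T)+\E\log\frac{\vol R}{\vol P}.
\]
\end{lemma}

\begin{proof}
We have $\Ent(W\mid T)\le H(R\mid T)+\Ent(W\mid R,T)\le H(R\mid T)+\E\log\vol R$. On the other hand, $\Ent(W\mid P,T)=\E\log\vol P$.
\end{proof}

By Cramer's rule, the coordinates of each vertex of $P$ are rationals with a common denominator of at most $(nN)^n$. A simplex on $n+1$ affinely independent vertices therefore shows that
\[
\vol P\ge2^{-L},\qquad L=\lceil2n^2\log(nN)\rceil .
\]
Lemma~\ref{lem:cover}, with $R$ the cube, now proves part (a). For later use, note that $\log L\le\log\log N+O(\log n)$.

\subsubsection*{Few Constraints}

By Theorem~\ref{thm:helly}, we can choose at most $2n$ of the sample inequalities that, together with the $2n$ inequalities of the cube, define a polytope $K$ with
\begin{equation}\label{eq:K}
P\subseteq K\subseteq[-1,1]^n,\qquad\vol K\le n^{O(n)}\vol P .
\end{equation}
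List these inequalities as $B=(B_1,\dots,B_k)$ with $k=4n$, repeating inequalities of the cube if necessary. No position of the sample is used twice. Write $B_i$ as $\ip{a_i}{w}\le\beta_i$, where $a_i$ is a non-zero integer vector with entries bounded by $N$, and $\beta_i\in\{0,1\}$.

The $B_i$ are not independent, but they were selected from independent examples. This limits what they can reveal jointly.

\begin{lemma}\label{lem:han}
For every random variable $Y$,
\[
I(B;Y)\le\sum_{i=1}^kI(B_i;Y\mid B_{-i})+k^2\log(2m+2n).
\]
\end{lemma}

\begin{proof}
Each $B_i$ comes from one of $2m+2n$ sources: a position in the sample with one of two signs, or a facet of the cube. Let $\nu$ be the law of the inequality produced by a uniformly random source. Sources that involve different positions, or facets, are independent. A union bound over the sources shows that the law of $B$ is pointwise at most $(2m+2n)^k\nu^k$. Hence $\Delta=\KL(B\|\nu^k)$ is at most $k\log(2m+2n)$.

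Apply (F3) to the law of $B$ given $Y$, average over $Y$, and drop the non-negative terms $\KL(B_{-i}\|\nu^{k-1})$ on the left. We get
\[
\sum_iI(B_{-i};Y)\le(k-1)\bigl(I(B;Y)+\Delta\bigr).
\]
It remains to substitute $I(B_{-i};Y)=I(B;Y)-I(B_i;Y\mid B_{-i})$.
\end{proof}

\subsubsection*{A Norm That Describes $K$}

Let $s_i(w)=\beta_i-\ip{a_i}{w}$, and let $c$ be the analytic center of $K$, the point of $K$ that maximizes $\prod_is_i$. Put $\hat a_i=a_i/s_i(c)$. The gradient of $\sum_i\ln s_i$ vanishes at $c$, which says that
\begin{equation}\label{eq:balance}
\sum_i\hat a_i=0 .
\end{equation}
Define the norm $\|u\|=\sum_i|\ip{\hat a_i}{u}|$. A point $c+u$ lies in $K$ exactly when $\ip{\hat a_i}{u}\le1$ for all $i$. By \eqref{eq:balance}, the positive terms $\ip{\hat a_i}{u}$ account for half of $\|u\|$. Therefore
\begin{equation}\label{eq:ball}
\{u:\|u\|\le1\}\subseteq K-c\subseteq\{u:\|u\|\le2k\}.
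\end{equation}
Also by \eqref{eq:balance}, the sum $\sum_is_i(w)/s_i(c)$ always equals $k$, so $0\le s_i\le ks_i(c)$ on $K$. Since $a_i$ is a non-zero integer vector, this slab meets the cube in volume at most $2^{n-1}ks_i(c)$. Together with $\vol K\ge2^{-L}$, this gives
\begin{equation}\label{eq:slack}
2^{-O(L)}\le s_i(c)\le nN+1 .
\end{equation}

\subsection{Warm Up: Leaving One Constraint Out}

Identity \eqref{eq:balance} expresses each normal through the others. So no single constraint is needed to build a good box.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Fix $i$. Among the $n$-element sets $J\subseteq[k]\setminus\{i\}$, choose one that maximizes the absolute determinant $D$ of $(\hat a_j)_{j\in J}$. By \eqref{eq:balance}, the vectors other than $\hat a_i$ span $\R^n$, so $D>0$. By Cramer's rule, each of them is a combination of $(\hat a_j)_{j\in J}$ with coefficients in $[-1,1]$. Using \eqref{eq:balance} again,
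\[
\|u\|\le2\sum_{j\ne i}|\ip{\hat a_j}{u}|\le2kn\max_{j\in J}|\ip{\hat a_j}{u}| .
\]
By \eqref{eq:ball}, it follows that $\vol K\ge(kn)^{-n}/D$.

Round $ks_j(c)$ up to a power of two $2^{f_j}$, and let
\[
R=\{w:0\le s_j(w)\le2^{f_j}\text{ for all }j\in J\}.
\]
Then $R\supseteq K$ and $\vol R\le(2k)^n/D\le n^{O(n)}\vol P$. Given $B_{-i}$, the box $R$ is determined by $J$ and the $n$ integers $f_j$. These are $O(L)$ in absolute value by \eqref{eq:slack}. Lemma~\ref{lem:cover} gives
\[
I(B_i;W\mid B_{-i})\le I(P;W\mid B_{-i})\le n\log L+O(n\log n).
\]
By Lemma~\ref{lem:han}, $I(B;W)=O(n^2\log(nm\log N))$. Finally, $I(P;W)\le I(B;W)+I(P;W\mid B)$. The last term is $O(n\log n)$, by \eqref{eq:K} and Lemma~\ref{lem:cover} with $R=K$.
\end{proof}

\subsection{Proof of the Sharper Bound}

The warm up pays for $n$ side lengths once for each $i$. To pay only once, we find a center and directions for the box whose entropy is bounded independently of $N$. They are used only in the analysis, so they may depend on the distribution. We state the two lemmas that produce them, deduce part (c), and then prove the lemmas.

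For $j\in[n]$, let $A_j$ be the set of vectors whose first $j-1$ coordinates are $0$ and whose $j$-th coordinate is $1$. Let $\gamma_j=\min\{\|u\|:u\in A_j\}$. The first lemma says that signs alone can certify that a vector is nearly shortest.

\begin{lemma}\label{lem:signs}
For every $j\in[n]$ there are signs $\tau_1,\dots,\tau_k$ such that the polyhedron
\[
C_j=\{u\in A_j:\tau_i\ip{a_i}{u}\ge0\text{ for all }i\}
\]
is non-empty, and all its points satisfy $\|u\|\le(k+1)\gamma_j$.
\end{lemma}

The second says that such polyhedra contain points of low entropy.

\begin{lemma}\label{lem:select}
Let $C_0,\dots,C_n\subset\R^n$ be non-empty bounded polyhedra that are functions of $B$. Suppose that each is the intersection of a fixed affine subspace with $k$ closed halfspaces, and that the boundary of the $i$-th halfspace is determined by $B_i$. Then there are points $u_j\in C_j$, which are functions of $B$, with
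\[
H(u_0,\dots,u_n)=O(n^4+n^2\log m).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Apply Lemma~\ref{lem:select} to $C_0=K$ and the polyhedra of Lemma~\ref{lem:signs}. The vectors $u_1,\dots,u_n$ form a triangular basis of determinant one. By \eqref{eq:ball}, $K-c$ contains all sums $\sum_j\xi_ju_j$ with $|\xi_j|\le1/(n\|u_j\|)$. Hence
\[
\vol K\ge\prod_{j=1}^n\frac2{n\|u_j\|}.
\]

Conversely, let $u=\sum_j\xi_ju_j$, and put $\rho_j=\sum_{l\ge j}\xi_lu_l$. If $\xi_j\ne0$ then $\rho_j/\xi_j\in A_j$. So in all cases $|\xi_j|\gamma_j\le\|\rho_j\|$, and
\[
|\xi_j|\,\|u_j\|\le(k+1)\|\rho_j\|,\qquad\|\rho_{j+1}\|\le(k+2)\|\rho_j\|.
\]
It follows that $|\xi_j|\,\|u_j\|\le(k+2)^n\|u\|$ for all $j$.

Every $w\in K$ satisfies $\|w-u_0\|\le4k$, by \eqref{eq:ball}. Round $4k(k+2)^n/\|u_j\|$ up to a power of two $2^{f_j}$, and let
\[
R=u_0+\Bigl\{\sum_j\xi_ju_j:|\xi_j|\le2^{f_j}\text{ for all }j\Bigr\}.
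\]
Then $R\supseteq K$ and $\vol R\le(8kn(k+2)^n)^n\vol K$. By \eqref{eq:K}, $\log(\vol R/\vol P)=O(n^2\log n)$.

Both points $c\pm u_j/\|u_j\|$ lie in the cube, so $\|u_j\|\ge1$. Also $\|u_j\|\le(k+1)\|e_j\|\le2^{O(L)}$, by \eqref{eq:slack}. So each $f_j$ takes $O(L)$ values, and
\[
H(R)\le H(u_0,\dots,u_n)+n\log L+O(n)\le n\log\log N+O(n^4+n^2\log m).
\]
Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
On the linear span of $A_j$, the $j$-th coordinate multiplied by $\gamma_j$ is a linear functional of norm one. By the Hahn--Banach theorem and the duality of $\ell_1$ and $\ell_\infty$, there is $y\in[-1,1]^k$ with
\[
\sum_iy_i\ip{\hat a_i}{u}=\gamma_j\qquad\text{for all }u\in A_j .
\]
Let $u^*\in A_j$ have norm $\gamma_j$. The identity forces $y_i=\operatorname{sign}\ip{\hat a_i}{u^*}$ whenever this inner product is non-zero.

The numbers $y_i$ cut $[-1,1]$ into at most $k+1$ intervals. Let $\theta$ be the midpoint of a longest one. Then $-1<\theta<1$, and $|y_i-\theta|\ge1/(k+1)$ for all $i$. Put $\tau_i=\operatorname{sign}(y_i-\theta)$. With these signs, $u^*\in C_j$. For every $u\in C_j$, identity \eqref{eq:balance} gives
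\[
\gamma_j=\sum_i(y_i-\theta)\ip{\hat a_i}{u}=\sum_i|y_i-\theta|\,|\ip{\hat a_i}{u}|\ge\frac{\|u\|}{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We begin with an observation. Suppose that $Q'$ is a polyhedron, $g$ is an affine function, and $Q=Q'\cap\{g\le0\}$ is non-empty and bounded. Then \emph{$Q$ contains a vertex of $Q'$}. Indeed, $g$ has the same minimizers on $Q'$ as on $Q$. They form a non-empty bounded face of $Q'$, and this face has a vertex.

We choose the $M=n(n+1)$ coordinates of $u_0,\dots,u_n$ one at a time. The $t$-th coordinate is encoded by a dyadic rational $Z_t\in(0,1)$. The \emph{level} of a dyadic rational is $\ell$ if it is an odd multiple of $2^{-\ell}$.

\emph{The choice of $Z_t$.} Suppose that $Z_{<t}$ has been chosen, and that we are working on $u_j$. Let $Q$ be the set of points of $C_j$ that agree with the coordinates of $u_j$ chosen so far. This is a non-empty polytope. Let $[\alpha,\alpha']$ be the range of the next coordinate on $Q$. Let $F$ be the distribution function of the random variable $\alpha$ conditioned on $Z_{<t}$, and put
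\[
J=\{p\in(0,1):F(\alpha^-)<p\le F(\alpha')\}.
\]
Here $F(\alpha^-)$ is the left limit. The interval $J$ has positive length, because $\alpha$ takes finitely many values. Let $Z_t$ be the dyadic rational of least level in $J$, and call its level $\ell_t$. Set the next coordinate to $\min\{y:F(y)\ge Z_t\}$. This value lies in $[\alpha,\alpha']$ and is determined by $Z_{\le t}$.

Each of $Z_t\pm2^{-\ell_t}$ is $0$, is $1$, or has a smaller level. Neither lies in $J$, so
\begin{equation}\label{eq:dyadic}
[F(\alpha^-),F(\alpha')]\subseteq[Z_t-2^{-\ell_t},Z_t+2^{-\ell_t}].
\end{equation}

\emph{High levels are unlikely.} Given $Z_{<t}$, the intervals $(F(\alpha^-),F(\alpha)]$ for different values of $\alpha$ are disjoint, and their lengths are the probabilities of these values. By \eqref{eq:dyadic}, a value of $Z_t$ of level $\ell$ has conditional probability at most $2^{1-\ell}$. Writing $H_t=H(Z_t\mid Z_{<t})$, we conclude that
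\[
\E\,\ell_t\le H_t+1 .
\]

\emph{Given $B_{-i}$, little more than the level is unknown.} Let $Q'$ be $Q$ with its $i$-th halfspace omitted. By the observation, $Q$ contains a vertex $v$ of $Q'$. This vertex is the unique common point of an affine subspace determined by $Z_{<t}$ and some subset of the other $k-1$ boundary hyperplanes. Given $Z_{<t}$ and $B_{-i}$, it is therefore specified by $k-1$ bits.

The current coordinate $y$ of $v$ lies in $[\alpha,\alpha']$, so $|F(y)-Z_t|\le2^{-\ell_t}$ by \eqref{eq:dyadic}. Once $v$ and $\ell_t$ are known, at most two values of $Z_t$ remain. By (F4) and the inequality $\log x\le\log(2k)+x/(2k)$,
\[
H(Z_t\mid Z_{<t},B_{-i})\le k+\log\bigl(e(H_t+1)\bigr)\le3k+\frac{H_t}{2k}.
\]

\emph{Conclusion.} Summing over $t$ gives $H(Z\mid B_{-i})\le3kM+H(Z)/(2k)$. The tuple $Z$ is a function of $B$, so Lemma~\ref{lem:han} yields
\[
H(Z)\le3k^2M+\frac{H(Z)}2+k^2\log(2m+2n).
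\]
Since $B$ takes finitely many values, $H(Z)$ is finite. Hence $H(Z)=O(n^4+n^2\log m)$, and $Z$ determines $u_0,\dots,u_n$.
\end{proof}

\section{The Distribution-Dependent Setting}\label{sec:known}

We return to realizable distributions, and let the learner know the marginal $\cD_\cX$. Halfspaces have VC dimension at most $d+1$, so Bassily et al.\ give a consistent learner that reveals $O(d\log m)$ bits. The next theorem matches this bound for $d^C\le m\le N$.

\begin{theorem}\label{thm:known}
Let $d\ge4$ and $m\ge2d$. There is a distribution $\cD_\cX$ such that for every consistent learner $\cA$ for $\cH_1$, proper or not, some target halfspace gives
\[
I(S;\cA(S))\ge\Omega\bigl(d\log\min\{m/d,N\}\bigr)-O(d).
\]
\end{theorem}

The idea is that a learner who sees one positive point in a square grid cannot tell whether the target is its row or its column.

\begin{proof}
Let $k=\lfloor(d+1)/5\rfloor$ and $q=\lfloor\min\{m/(2k),\sqrt N\}\rfloor$. We may assume that $q\ge2$, and hence $m\ge4$.

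Embed $k$ copies of $[q]^2$ in $\cX$ as follows. Use $k$ blocks of four coordinates, and $k-1$ further coordinates. The point $(a,b)$ of grid $j$ has $(a,a^2,b,b^2)$ in block $j$ and zeros in the other blocks. Its further coordinates form $e_j$ if $j<k$, and are zero if $j=k$. One affine function can restrict, on each grid $j$ separately, to any function of the form $-(a-a_j)^2$ or $-(b-b_j)^2$ with $a_j,b_j\in[q]$. Such a function is negative at the origin. So a halfspace can select any one row or column in each grid, and label the origin $0$.

Let $\cD_\cX$ give every grid point mass $1/(mq)$, and put the remaining mass on the origin. Choose the target line in each grid independently and uniformly among its $2q$ rows and columns. Let $\bar I$ be the average of $I(S;h)$ over the targets, where $h=\cA(S)$. All expectations below include this average. Applying Lemma~\ref{lem:point} to the set of examples that $h$ mislabels, for which $z=0$, gives
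\[
m\,\E\err(h)\le\bar I .
\]

Call the number of points of a line that $h$ labels $1$ its \emph{weight}. Put a point $x$ of a target line into $\Lambda(h)$ if $h(x)=1$ and the other line through $x$ has at least the weight of the target line.

Suppose that $h$ labels $M_j$ points of grid $j$ by $1$, that the target line there has weight $w_j$, and that $\Lambda(h)$ has $\lambda_j$ points on it. Then $\lambda_j\le w_j$. Parallel lines are disjoint, so $\lambda_jw_j\le M_j$, and thus $\lambda_j\le\sqrt{M_j}$. Moreover, $\sum_jM_j\le kq+mq\err(h)$. By Cauchy--Schwarz,
\[
\mu=\frac1q\,\E\sum_j\lambda_j\le\sqrt{\frac{k(k+\bar I)}q}.
\]

For a grid point $x$, let $E_x$ be the event that a target line passes through $x$, that $x$ appears exactly once in the sample, and that no other point of its row or column appears. Within one grid these events are disjoint, and their total probability is
\[
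\Bigl(1-\frac{2q-1}{mq}\Bigr)^{m-1}\ge\Bigl(1-\frac2m\Bigr)^m\ge\frac1{16}.
\]
Given $E_x$, the target line is equally likely to be the row or the column of $x$, independently of the labeled sample and hence of $h$. Since $h(x)=1$ by consistency, at least one of the two options puts $x$ in $\Lambda(h)$. Therefore $z\ge k/32$.

If $\bar I\ge k(\sqrt q-1)$, the theorem holds. Otherwise $\mu\le kq^{-1/4}$, and Lemma~\ref{lem:point} with $t=q^{1/4}$ gives $\bar I\ge\frac k{128}\log q-2k$.
\end{proof}

\end{document}
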